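# What Gradient Reconciliation Costs: Sharp Trade-offs between Matching Back-Propagation and Gaining from Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning replaces global back-propagation (BP) with one classification loss per module. Successive gradient reconciliation (SGR) penalizes the mismatch between the gradients of neighboring losses, and a network with zero penalty receives exactly the updates of BP. We ask how much such a network can gain from depth. For $K$ classes, label distribution $\eta$ and equiangular heads, the least SGR loss at which a module can change a prediction from $p$ to $q$ is exactly $\frac{K}{K-1}\|q-p\|^2/(1+\chi^2(q\|\eta))$. The lower bound holds for every architecture, and ReLU modules attain it. At label noise rate $\rho$, reaching the Bayes predictor through $n$ further modules costs $\Theta(n\rho(\rho^{-1/(2n)}-1)^2)$ in total. Without label noise the price is zero, but a ReLU network with a nondegenerate first head has the same loss at its first and last heads on almost every reconciled input. The residual mismatch of a module obeys a sharp inverse-square law in its number of linear pieces. We also determine what changes when the gradients are normalized.

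## 1 Introduction

Global BP makes each layer wait for all later ones and store its activations in the meantime. Local learning avoids both costs by cutting a network into modules, each trained through its own classifier head (Belilovsky et al., 2019; 2020; Wang et al., 2021). Its updates differ from those of BP, and several methods aim to reduce that difference.

Yang et al. (2024) make this aim precise. Their SGR loss is the squared distance between the gradients that two neighboring heads assign to the feature they share. Their Proposition 3.4 shows that when all these losses vanish, every local update equals the BP update. This leaves open whether a network in that state has any use for its later modules. We ask: **how much SGR loss must a network pay for its later heads to predict better than its first?**

The obstruction is visible with two classes. Suppose a module raises the probability of class 1 at some input. For label 1 its error shrinks, so it needs a steeper logit to preserve the gradient. For label 2 its error grows, so it needs a flatter one. If both labels occur at that input, no slope serves both. If only one occurs, the right slope can be chosen, but in a ReLU network a mismatch in curvature destroys the agreement at nearby inputs.

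Our contributions are as follows.

- We find the exact minimum SGR loss for any prescribed sequence of predictions (Theorem 3.2).
- We determine how the total price falls with depth (Theorem 3.3), and show that the depth needed under the SGR objective is linear in the regularization weight (Corollary 3.4).
- For ReLU networks, with no assumption on label noise, we prove that reconciliation makes depth redundant almost everywhere (Theorem 3.5). We give a quantitative version that is sharp in all its parameters (Theorem 3.6).
- We show that normalizing the gradients removes the price on finite data (Proposition 3.7), and identify the freedom it leaves on continuous data (Theorem 3.5).

## 2 Related Work

**Local learning.** Known explanations of the gap to BP include lost information (Wang et al., 2021) and the absence of backward feature correction (Allen-Zhu and Li, 2020). These concern the training process, whereas our lower bounds hold for all weights. Karkar et al. (2023) interpret module-wise training with a transport penalty as a proximal scheme in depth. Corollary 3.4 takes the same view of SGR.

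**Agreement with BP.** Laskin et al. (2020) and Fournier et al. (2023) measure the alignment of local and global gradients. Rubbi et al. (2026) observe nearly parallel gradients together with saturating depth.

Two theoretical results are closest to ours, besides Yang et al. (2024). Zihan et al. (2026) prove that local and BP updates coincide for contrastive losses in deep linear networks with orthonormal weights. They remark that such networks are redundant and that their theorem does not extend to nonlinear ones. Yin et al. (2026) split the gradient gap into readout, residual and path terms, which may cancel. When readout and path match, they show that close predictions suffice for alignment. These works give sufficient conditions for agreement. We prove converses for nonlinear classifiers, and Lemma 3.1 determines exactly how much cancellation is possible.

**Gradient matching.** Input derivatives are matched in Sobolev training and distillation (Czarnecki et al., 2017; Srinivas and Fleuret, 2018). They can also be manipulated while predictions stay fixed (Anders et al., 2020), an idea that our constructions use. The inequality in Lemma 3.1 combines the classical zero-mean property of the score with the change of measure behind the Hammersley–Chapman–Robbins bound (Chapman and Robbins, 1951). We know of no earlier sharp trade-off between reconciliation and the gain from depth.

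## 3 Method

Section 3.1 prices one module, and Section 3.2 prices a sequence of modules. Section 3.3 treats deterministic labels, and Section 3.4 treats normalized gradients. All proofs are in the appendices.

### 3.1 Theoretical Result

Let $X\in\mathbb R^d$ and $Y\in\{1,\dots,K\}$, and let $\eta(x)$ be the law of $Y$ given $X=x$. A network has features $x_0=X$ and $x_k=f_k(x_{k-1})$ for $1\le k\le L$. Head $k$ maps $x_k$ to logits $z_k$, with prediction $p_k=\operatorname{softmax}(z_k)$ and loss $\ell_k=-\log p_{k,y}$. Throughout, a *prediction* is a probability vector with positive entries. For $k\ge2$, define
$$
r_k=\nabla_{x_{k-1}}\ell_k-\nabla_{x_{k-1}}\ell_{k-1},\qquad S_k=\mathbb E\|r_k\|^2 .
$$
Thus $S_k$ is the expected SGR loss, Eq. (6) of Yang et al. (2024). The *normalized* SGR loss, used in their Algorithm 1, first scales both gradients to unit length. At kinks, derivatives are those returned by automatic differentiation.

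Put $\kappa=K/(K-1)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/K$. An *equiangular tight frame (ETF) head* is a linear map $M$ with $MM^\top=\kappa\Pi$. Its rows $m_y$ are unit vectors. A *basic module* is an affine map followed by ReLU. Basic modules with ETF heads form the BP-free setting of Yang et al. Finally, let
$$
Q_\eta(q)=\sum_y\frac{q_y^2}{\eta_y}=1+\chi^2(q\|\eta),\qquad c_\eta(p,q)=\frac{\|q-p\|^2}{Q_\eta(q)},
$$
where $Q_\eta(q)=\infty$ if some $\eta_y$ is zero.

**Lemma 3.1.** *Let the logits of predictions $p$ and $q$ have Jacobians $A$ and $J$ with respect to a common variable. Let $r(y)=J^\top(q-e_y)-A^\top(p-e_y)$ be the difference of the loss gradients for label $y$. Then*
$$
\sum_y q_y\,r(y)=A^\top(q-p),\qquad \min_J\sum_y\eta_y\|r(y)\|^2=\frac{\|A^\top(q-p)\|^2}{Q_\eta(q)}. \tag{1}
$$

The lemma allows nonlinear heads, and the common variable may be the parameters of a module. Suppose that any local cross-entropy head reproduces the BP update at an input for every label. If its parameter Jacobian is nondegenerate on sum-zero vectors, the lemma forces it to make the final prediction already.

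**Theorem 3.2 (Exact price).**

*(a) Every network with ETF heads satisfies*
$$
S_k\ \ge\ \kappa\,\mathbb E\,c_\eta(p_{k-1},p_k),\qquad 2\le k\le L. \tag{2}
$$

*(b) Suppose $X$ takes $N$ values, and prescribe arbitrary predictions $p_1,\dots,p_L$ at each value. Some network of basic modules of width $2NK$ with ETF heads makes these predictions and has equality in (2) for every $k$.*

*(c) For any distribution and any measurable prescribed predictions, there is a sequence of ReLU networks with ETF heads whose predictions converge to them in probability, and whose losses $S_k$ converge to the right side of (2).*

We call the right side of (2) the *price*. If every label has positive conditional probability, zero SGR loss forces $p_1=\dots=p_L$ almost surely. If $p_k=\eta$, the price is $\kappa\,\mathbb E\|p_{k-1}-\eta\|^2$, which is $\kappa$ times the excess Brier score of the previous head.

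### 3.2 Successive Reconciliation over Many Modules

Assume that $\eta$ has positive entries, and put $n=L-1$. Write $\|u\|_\eta^2=\sum_yu_y^2/\eta_y$. Let $\omega_-$ and $\omega_+$ be the minimum and maximum of $\|u\|^2/\|u\|_\eta^2$ over nonzero sum-zero vectors. We measure the distance to the Bayes predictor by
$$
s_k=\operatorname{arsinh}\|p_k-\eta\|_\eta .
$$
All these quantities depend on $X$.

**Theorem 3.3 (Depth law).**

*(a) Every network with ETF heads satisfies*
$$
\sum_{k=2}^LS_k\ \ge\ \kappa n\,\mathbb E\Big[\omega_-\sinh^2\frac{(s_1-s_L)_+}{n}\Big].
$$

*(b) For every $p_1$, there are predictions $p_2,\dots,p_L$ with $p_L=\eta$ and total price at most*
$$
\kappa n\,\mathbb E\big[\omega_+(e^{s_1/n}-1)^2\big].
$$

*(c) Suppose $\eta(x)$ gives one label probability $1-\rho$ and divides $\rho$ evenly among the others. Suppose all entries of $p_1$ are at least $\beta>0$. For sufficiently small $\rho$, the least total price of reaching $p_L=\eta$ is*
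$$
\Theta\big(n\rho\,(\rho^{-1/(2n)}-1)^2\big).
$$
*The constants and the threshold for $\rho$ depend only on $K$ and $\beta$.*

The price is therefore constant with one further module, of order $\sqrt\rho$ with two, and of order $\rho^{1-1/n}$ with any fixed number $n$. Once $n\ge\log(1/\rho)$, it is of order $\rho\log^2(1/\rho)/n$. For $K=2$ we have $\omega_-=\omega_+$. The bounds in (a) and (b) for reaching $\eta$ are then within a factor of four at every depth.

Next let $R_k=\mathbb E\,\mathrm{KL}(\eta\|p_k)$ be the excess cross-entropy risk. Up to a constant, the SGR objective of module $k$ is $R_k+\lambda S_k$. An identity module that reuses the previous head has objective value $R_{k-1}$.

**Corollary 3.4.** *Use ETF heads and let $\lambda\ge1/2$.*

*(a) If all entries of $\eta$ and $p_{k-1}$ are at least $\beta$, then any module with $R_k+\lambda S_k\le R_{k-1}$ satisfies*
$$
R_k\ge\Big(1-\frac1{\lambda\kappa\beta^3}\Big)R_{k-1}.
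$$

*(b) If $X$ takes $N$ values with distinct features $x_{k-1}$, some basic module of width $2NK$ keeps the features distinct and satisfies*
$$
R_k+\lambda S_k\le\Big(1-\frac1{4\lambda\kappa}\Big)R_{k-1}.
$$

For fixed $\beta$ and large $\lambda$, reducing the excess risk by a factor $\varepsilon$ under these conditions takes $\Theta(\lambda\log(1/\varepsilon))$ modules. With $\lambda=0$, one module of the same width reaches the Bayes predictor.

### 3.3 Deterministic Labels and ReLU Modules

With deterministic labels the price is zero. By Theorem 3.2(b), a network can be exactly reconciled on a training set while its heads make arbitrary predictions. The next theorem shows that this does not extend to a set of positive volume.

A *piecewise-affine network* is built from finitely many affine maps, ReLUs and max-pooling operations. This includes residual connections, multilayer heads and batch normalization at inference.

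**Theorem 3.5 (Rigidity).** *Consider a piecewise-affine network. For Lebesgue-almost every input $x$ at which $x\mapsto\Pi z_1$ has rank $K-1$, the following hold for every label $y$.*

*(a) If $r_2=\dots=r_L=0$ at $(x,y)$, then $p_L(x)$ is obtained from $p_1(x)$ by permuting the labels other than $y$.*

*(b) If $K\ge3$ and all normalized SGR losses vanish at $(x,y)$, the same conclusion holds after a constant is added to the logit $z_{1,y}$. The constant depends only on $y$ and on the linear region containing $x$. It is zero if the network has no biases.*

In particular, if $X$ has a density and the rank condition holds almost surely, then
$$
\mathbb P(\ell_L\ne\ell_1)\le\mathbb P(r_k\ne0\text{ for some }k).
$$
The same quantity bounds the probability that depth changes the rank of the true label.

The quantitative version uses a property of ETF heads. Moving a feature along $m_y$ leaves the differences between the wrong-class logits unchanged. On such a line the head is a binary logistic model.

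**Theorem 3.6 (Width law).** *Let head $k-1$ be an ETF head. Let $z_k$ be a piecewise-affine network of $x_{k-1}$ with at most $W$ pieces on every line. Suppose that, given $Y=y$ and the component of $x_{k-1}$ orthogonal to $m_y$, the coordinate $\langle x_{k-1},m_y\rangle$ has a density at most $B$. For $\gamma>0$, put $\tau=\mathbb P(p_{k,Y}\ge p_{k-1,Y}+\gamma)$. Then*
$$
S_k\ \ge\ \frac{\tau\gamma^2}{48}\min\Big\{1,\frac{\tau}{WB}\Big\}^2. \tag{3}
$$
*For all $\gamma\le1/8$, $0<\tau\le1$, $B\ge4$ and $W\ge7$, a binary problem with deterministic labels attains this bound up to an absolute constant.*

A basic module of width $W-1$ with a linear head has at most $W$ pieces on a line. Adding independent Gaussian noise of variance $\xi^2$ to each feature gives the density condition with $B=1/(\xi\sqrt{2\pi})$.

### 3.4 Normalized Reconciliation

On finite data, normalization removes the price even when the labels are noisy.

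**Proposition 3.7.** *In the setting of Theorem 3.2(b), the network can instead be chosen so that, at every data point and for every label $y$,*
$$
\nabla_{x_k}\ell_L=\frac{p_{k,y}}{p_{L,y}}\,\nabla_{x_k}\ell_k,\qquad 1\le k<L,
$$
*and all normalized SGR losses vanish. Conversely, use ETF heads and suppose that the normalized loss of module $k$ vanishes at an input for every label. Then the ratio of its two gradients is $a\,p_{k-1,y}/p_{k,y}$, with $a>0$ independent of $y$.*

Thus normalized reconciliation for all labels matches the gradients of the *probabilities*, up to a common factor. Unnormalized SGR matches the gradients of their logarithms.

## 4 Examples

The following values are computed from the formulas above. We report no training experiments.

**One module.** Take a scalar feature whose first head has logit gap $2x$. At $x=0$, let $\eta=(0.9,0.1)$, and let the next head predict $(0.7,0.3)$ with a logit gap of slope $a$. The SGR loss is
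$$
0.9(1-0.3a)^2+0.1(0.7a-1)^2 .
$$
Label 1 asks for $a=10/3$ and label 2 for $a=10/7$. The minimum is $36/325$, as (2) predicts.

**Many modules.** Take two classes, 1% label noise and a uniform first prediction. Then $s_1=\frac12\log99$ and $\kappa\omega_\pm=0.0396$. The least total price of reaching the Bayes predictor lies in the following ranges.

| Modules $L$ | 2 | 3 | 5 | 16 |
|---|---|---|---|---|
| Total price | 0.9604 (exact) | 0.159–0.368 | 0.058–0.096 | 0.0140–0.0163 |

## 5 Conclusion

Exact per-example agreement with BP conflicts with gaining from depth. Under label noise the conflict has an exact price, which additional modules reduce but never remove. Under deterministic labels it persists almost everywhere in ReLU networks. Whether the lower bounds explain the SGR losses reached by stochastic gradient descent remains open.

## Impact Statement

This work is theoretical. It suggests reporting the gain between heads alongside any measure of agreement with BP, since agreement can result from redundant modules.

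## A Proof of Theorem 3.2

**Proof of Lemma 3.1.** Since $\sum_yq_y(q-e_y)=0$ and $\sum_yq_y(p-e_y)=p-q$, the first identity holds. Put $w=A^\top(q-p)$. If $\eta$ has positive entries, Cauchy–Schwarz gives
$$
\|w\|^2\le\Big(\sum_yq_y\|r(y)\|\Big)^2\le Q_\eta(q)\sum_y\eta_y\|r(y)\|^2 .
$$
Otherwise the lower bound is zero and holds trivially.

For equality, choose target residuals $r(y)=q_yw/(\eta_yQ_\eta(q))$ when $\eta$ is positive. When some $\eta_{y_0}=0$, choose $r(y_0)=w/q_{y_0}$ and let the other residuals be zero. In both cases $\sum_yq_yr(y)=w$, and $\sum_y\eta_y\|r(y)\|^2$ has the claimed value. The vectors
$$
\delta_y=A^\top(p-e_y)+r(y) \tag{4}
$$
satisfy $\sum_yq_y\delta_y=0$. The matrix $J$ with rows $-\delta_y^\top$ therefore has $J^\top(q-e_y)=\delta_y$, and realizes these residuals. ∎

**Lemma A.1.** *At each of $N$ distinct points $v_i$, prescribe a prediction $q$ and vectors $\delta_1,\dots,\delta_K$ with $\sum_yq_y\delta_y=0$. There are a basic module of width $2NK$ and an ETF head that, at each point, give the prediction $q$ and the loss gradients $\delta_y$. The module is affine near each point and maps the points to distinct outputs.*

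**Proof.** We first interpolate scalar values and gradients. Choose a vector $u$ and reorder the points so that, for suitable thresholds,
$$
t_1<u^\top v_1<t_2<\dots<t_N<u^\top v_N .
$$
Let $F_i$ be the affine function with the desired value and gradient at $v_i$, and let $F_0=0$. Define
$$
\phi(x)=\sum_{i=1}^N\Big[\big(T(u^\top x-t_i)+F_i(x)-F_{i-1}(x)\big)_+-\big(T(u^\top x-t_i)\big)_+\Big].
$$
For large $T$ and $x$ near $v_j$, both units of pair $i$ are active if $i\le j$, and both are inactive otherwise. Hence $\phi=F_j$ near $v_j$.

For each label $y$, construct such a function $\phi_y$ with values $\sqrt{2N/\kappa}\log q_y$ and gradients $-\sqrt{2N/\kappa}\,\delta_y$. The module outputs all $2NK$ units. Let row $y$ of a matrix $D$ have entries $\pm1/\sqrt{2N}$ on the units of $\phi_y$, with their signs in $\phi_y$, and zeros elsewhere. Then $DD^\top=I$, so $M=\sqrt\kappa\,\Pi D$ is an ETF head.

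The logits equal $\sqrt{\kappa/(2N)}\,\phi_y$, up to a shift common to all labels. They give the prediction $q$ and the loss gradients $\delta_y-\sum_jq_j\delta_j=\delta_y$. The unit $(T(u^\top x-t_1))_+$ separates the points. ∎

**Proof of Theorem 3.2.** (a) For an ETF head, $\|M^\top(q-p)\|^2=\kappa\|q-p\|^2$. Apply Lemma 3.1 conditionally on $X$ and integrate.

(b) Use Lemma A.1 with $\delta_y=0$ for the first module. For each later module, apply it at the distinct features produced by the preceding one, with the vectors (4).

(c) Partition $[-2^j,2^j)^d$ into half-open dyadic cubes of side $2^{-j}$, and add the complement as one cell. Encode the cubes by distinct standard basis vectors and the complement by zero. Let $\bar\eta$ and $\bar p_k$ be the conditional means of $\eta$ and of the prescribed $p_k$ on each cell of positive probability. Part (b) gives a network on the codes with predictions $\bar p_k$ and losses $\kappa\,\mathbb E\,c_{\bar\eta}(\bar p_{k-1},\bar p_k)$.

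We prepend an encoder to its first module. For a cube $\prod_l[a_l,b_l)$, use the coordinate
$$
\Big(1-T\sum_l\big[(a_l-x_l)_++(x_l-b_l+2/T)_+\big]\Big)_+ .
$$
For every fixed $x$, this two-layer ReLU encoder returns the exact code once $T$ is large. The residuals $r_2,\dots,r_L$ are bounded uniformly in $T$, since they involve only derivatives of the fixed later modules and heads. By dominated convergence, the losses tend to those of the network on the codes.

Now let $j\to\infty$. Martingale convergence gives $\bar\eta\to\eta$ and $\bar p_k\to p_k$ almost surely. The function $c_\eta(p,q)$ is at most 2, and is jointly continuous wherever $q$ has positive entries. Dominated convergence and a diagonal choice of $T$ finish the proof. ∎

## B Proof of Theorem 3.3

Fix $x$. We have $\|p_k-\eta\|_\eta=\sinh s_k$ and $Q_\eta(p_k)=\cosh^2s_k$. For $s,\Delta\ge0$,
$$
\sinh\Delta\ \le\ \frac{\sinh(s+\Delta)-\sinh s}{\cosh s}\ \le\ e^\Delta-1, \tag{5}
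$$
because the middle expression equals $\sinh\Delta+\tanh s\,(\cosh\Delta-1)$.

(a) The reverse triangle inequality for $\|\cdot\|_\eta$ and (5) give
$$
c_\eta(p_{k-1},p_k)\ge\omega_-\frac{(\sinh s_{k-1}-\sinh s_k)^2}{\cosh^2s_k}\ge\omega_-\sinh^2\big((s_{k-1}-s_k)_+\big).
$$
The function $t\mapsto\sinh^2(t_+)$ is convex. Sum over $k$, apply Jensen's inequality, and use (2).

(b) Place $p_k$ on the segment from $p_1$ to $\eta$ so that $s_k=s_1(L-k)/n$. On this segment,
$$
\|p_{k-1}-p_k\|_\eta=\sinh s_{k-1}-\sinh s_k .
$$
By (5), each step has $c_\eta\le\omega_+(e^{s_1/n}-1)^2$.

(c) Take $\rho\le1/2$, and let label 1 be the most likely label. Then $\omega_-\ge\min_y\eta_y=\rho/(K-1)$. For a sum-zero vector $u$, both $\sum_{y>1}u_y^2$ and $u_1^2=(\sum_{y>1}u_y)^2$ are at most $\rho\|u\|_\eta^2$. Hence $\omega_+\le2\rho$.

Also,
$$
\beta^2(K-1)/\rho\le\cosh^2s_1\le(K-1)/\rho,
$$
so $s_1=\frac12\log(1/\rho)+O_{K,\beta}(1)$. For $s\ge1$,
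$$
0<\frac{d}{ds}\log(e^{s/n}-1)\le\frac1n+\frac1s\le2 .
$$
Replacing $s_1$ by $\frac12\log(1/\rho)$ therefore changes $e^{s_1/n}-1$ by a bounded factor, uniformly in $n$. Combine (a) and (b) using $\sinh t\le e^t-1\le2\sinh t$. ∎

## C Proof of Corollary 3.4

Write $p=p_{k-1}$ and $q=p_k$. Since $p-\eta$ sums to zero, Pinsker's inequality gives
$$
\|p-\eta\|^2\le\tfrac12\|p-\eta\|_1^2\le\mathrm{KL}(\eta\|p).
$$

(a) Put $g=R_{k-1}-R_k$ and $D^2=\mathbb E\|q-p\|^2$. Since $Q_\eta(q)\le1/\beta$, the hypothesis and (2) give $g\ge\lambda\kappa\beta D^2$. Convexity gives
$$
\mathrm{KL}(\eta\|p)-\mathrm{KL}(\eta\|q)\le\sum_y\Big(1-\frac{\eta_y}{p_y}\Big)(p_y-q_y)\le\frac{\|p-\eta\|\,\|p-q\|}{\beta}.
$$
Therefore $g^2\le R_{k-1}D^2/\beta^2\le R_{k-1}\,g/(\lambda\kappa\beta^3)$, which is the claim.

(b) Take $q=(1-t)p+t\eta$ with $t=1/(2\lambda\kappa)<1$. Realize $q$ at its exact price by Lemma A.1 and (4). Convexity and $Q_\eta\ge1$ give
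$$
R_k+\lambda S_k\le(1-t+\lambda\kappa t^2)R_{k-1}=\Big(1-\frac1{4\lambda\kappa}\Big)R_{k-1}.
$$
This construction also preserves any common lower bound on the entries of $p$ and $\eta$. ∎

## D Proof of Theorem 3.5

**Reduction to one region.** Automatic differentiation returns the slope of one of finitely many affine branches that agree with the network at the input. Two distinct affine maps agree only on a null set, so this slope is the true Jacobian almost everywhere (see also Bolte and Pauwels, 2020).

By the chain rule, the hypothesis of (b) implies that $\nabla_x\ell_L$ is a positive multiple of $\nabla_x\ell_1$. Under the hypothesis of (a), the two gradients are equal.

There are finitely many labels and linear regions. Fix a label $y$ and a region satisfying the rank condition. It suffices to prove the conclusion on the whole region whenever the gradient relation holds on a subset $E$ of positive measure.

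Put $\nu=K-1$. Extend the logits affinely from the region to $\mathbb R^d$. By the rank condition, we can choose affine coordinates $(t,w)$ in which $t_1,\dots,t_\nu$ are the differences $z_{1,j}-z_{1,y}$ for $j\ne y$. Let $g_1,\dots,g_\nu$ be the corresponding differences at head $L$, and put
$$
H=\sum_je^{t_j},\qquad G=\sum_je^{g_j}.
$$
Then $\ell_1=\log(1+H)$ and $\ell_L=\log(1+G)$.

**At least three classes.** On $E$, the gradient $\nabla G$ is a positive multiple of $\nabla H$. Hence $\partial_wG=0$ on $E$, and the functions $e^{-t_j}\partial_{t_j}G$ agree there for all $j$. These identities are real-analytic, so they hold everywhere.

Exponentials with distinct linear parts are linearly independent. After merging equal linear parts, we therefore have
$$
G=\sum_{a\in\mathcal A}c_ae^{a^\top t},\qquad c_a>0,\qquad|\mathcal A|\le\nu .
$$
The common function
$$
\theta(t)=e^{-t_j}\partial_{t_j}G=\sum_{a\in\mathcal A}c_aa_je^{(a-e_j)^\top t} \tag{6}
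$$
is positive on $E$, and so is not identically zero.

Let $b$ be an exponent occurring in $\theta$. Reading (6) for each $j$ shows that $b+e_j\in\mathcal A$. Since $|\mathcal A|\le\nu$, we get $\mathcal A=\{b+e_1,\dots,b+e_\nu\}$. This set determines $b$, so $b$ is the only exponent in $\theta$.

If $b_j\ne0$, choose $i\ne j$. The term $a=b+e_i$ in (6) would contribute the exponent $b+e_i-e_j\ne b$, a contradiction. Thus $b=0$, the function $\theta$ is a positive constant, and $G=\theta H$.

The $\nu$ functions $g_j$ consequently have distinct linear parts, and are a permutation of the functions $t_j+\log\theta$. Without biases, the logits are linear in $x$ on each region, which forces $\log\theta=0$. This proves (b).

In case (a), equality of the gradients also gives $\theta/(1+\theta H)=1/(1+H)$. Hence $\theta=1$.

**Two classes.** In case (a), the same argument gives $G=ce^{at}$, and
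$$
\frac{ace^{at}}{1+ce^{at}}=\frac{e^t}{1+e^t}\qquad\text{for all }t .
$$
Positivity gives $a>0$. Letting $t\to\infty$ gives $a=1$, and then $c=1$. ∎

## E Proof of Theorem 3.6

**Curvature along a line.** Fix $y$ and a line $x+tm_y$, and restrict to one affine piece of $z_k$. Write $p(t)=p_{k-1,y}$ and $q(t)=p_{k,y}$. Primes denote derivatives in $t$, and $\sigma$ is the logistic function. The ETF relations give $p=\sigma(\kappa t+c)$ for a constant $c$. Hence
$$
\ell_{k-1}'=-\kappa(1-p),\qquad\ell_{k-1}''=\kappa^2p(1-p).
$$

Let $V$ be the slope of $z_{k,j}-z_{k,y}$, with the label $j$ drawn from $p_k$. Then $\ell_k'=\mathbb EV$ and $\ell_k''=\operatorname{Var}V$. Since $V=0$ when $j=y$, Cauchy–Schwarz gives $(\mathbb EV)^2\le(1-q)\mathbb EV^2$. Equivalently,
$$
\ell_k''\ge\frac q{1-q}(\ell_k')^2 .
$$

Put $\zeta=\ell_k'-\ell_{k-1}'$. For almost every $t$ we have $\zeta=\langle r_k,m_y\rangle$, so $|\zeta|\le\|r_k\|$. Substituting $\ell_k'=\zeta-\kappa(1-p)$ and dropping a nonnegative multiple of $\zeta^2$ gives
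$$
\zeta'\ge\frac{\kappa(1-p)}{1-q}\big[\kappa(q-p)-2q|\zeta|\big].
$$
Consequently,
$$
q-p\ge\gamma\ \text{ and }\ |\zeta|\le\kappa\gamma/4\quad\Longrightarrow\quad\zeta'\ge\kappa^2\gamma/2. \tag{7}
$$

**The improved set is an interval.** The function $\operatorname{logit}q$ is minus a log-sum-exp of affine functions, so it is concave. With $s=\kappa t+c$, on the interval where $p+\gamma<1$,
$$
\operatorname{logit}(p+\gamma)=\log\big(\gamma+(1+\gamma)e^s\big)-\log\big(1-\gamma-\gamma e^s\big)
$$
is convex. Thus $I=\{t:q-p\ge\gamma\}$ is an interval within the piece.

Let $0<\epsilon\le\kappa\gamma/4$. By (7), on $I$ the function $\zeta$ can cross a level in $[-\epsilon,\epsilon]$ only upward. Therefore $\{t\in I:|\zeta|\le\epsilon\}$ is an interval, and its length is at most $4\epsilon/(\kappa^2\gamma)$.

**Integration.** Sum over the at most $W$ pieces and use the density bound. This gives
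$$
\mathbb P(\|r_k\|>\epsilon)\ge\tau-C\epsilon,\qquad C=\frac{4WB}{\kappa^2\gamma}.
$$
With $\epsilon_0=\min\{\kappa\gamma/4,\tau/C\}$,
$$
S_k\ge\int_0^{\epsilon_0}2\epsilon(\tau-C\epsilon)\,d\epsilon\ge\frac{\tau\epsilon_0^2}{3}.
$$
Since $\kappa\ge1$, inequality (3) follows.

**Sharpness.** Take a scalar feature with $m_1=1$ and $m_2=-1$, so that the earlier head has logit gap $2x$. Give class 1 density $B$ on
$$
I_1=[\tfrac14,\tfrac14+\tau/B]\qquad\text{and}\qquad I_2=[1,1+(1-\tau)/B].
$$
Let class 2 be its mirror image. For $c=2\gamma\le1/4$, define on $I_1$
$$
\psi(x)=\operatorname{logit}\big((1+c)\sigma(2x)\big)=\log(1+c)+2x-\log(1-ce^{2x}).
$$
Here $ce^{2x}\le e/4<1$. Thus $\psi$ is convex, with $\psi'=O(1)$ and $\psi''=O(\gamma)$. It also satisfies
$$
(1-\sigma(\psi))\psi'=2(1-\sigma(2x)). \tag{8}
$$

Let the new logit gap $g$ interpolate $\psi$ linearly on $j=\lfloor(W-5)/2\rfloor\ge W/8$ equal subintervals of $I_1$. Set $g(x)=2x$ for $x\ge1$. Extend $g$ to an odd function, filling the gaps linearly. It has at most $2j+5\le W$ pieces.

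On $I_1$, convexity gives $g\ge\psi$, so $q-p\ge cp\ge\gamma$. On $I_2$ we have $q=p$ and $r_k=0$. The improved set therefore has probability exactly $\tau$.

With mesh $h=\tau/(Bj)$, the interpolation errors are $|g'-\psi'|=O(\gamma h)$ and $|g-\psi|=O(\gamma h^2)$. By (8), $|r_k|=O(\gamma h)$ on $I_1$. Symmetry now gives $S_k=O(\tau^3\gamma^2/(WB)^2)$. ∎

## F Proof of Proposition 3.7

Write $p=p_{k-1}$ and $q=p_k$, and let $M$ be head $k-1$. The vectors
$$
\delta_y=\frac{p_y}{q_y}M^\top(p-e_y)
$$
are nonzero and satisfy $\sum_yq_y\delta_y=0$. Realize them at every module by Lemma A.1. All normalized losses then vanish. The chain rule multiplies the factors $p_{k-1,y}/p_{k,y}$, and their product telescopes to the stated formula.

Conversely, suppose $\nabla_{x_{k-1}}\ell_k=a_yM^\top(p-e_y)$ with $a_y>0$ for every $y$. Averaging over $y\sim q$ gives zero. Since $M^\top$ is injective on sum-zero vectors, $\sum_yq_ya_y(p-e_y)=0$. Hence $q_ya_y=a\,p_y$, where $a=\sum_jq_ja_j$. ∎

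## G Others

**Limitations.** The results concern per-example gradients. They do not bound the mismatch of gradients averaged over a batch, and they exclude batch normalization in training mode. The networks attaining Theorem 3.2 may be wide and steep, and we do not claim that gradient descent finds them. The density condition in Theorem 3.6 can fail for features that lie on a low-dimensional set.

**Relation to the reported gains of SGR.** Yang et al. (2024) train modules of limited capacity, and their pseudocode uses the normalized loss. Our results do not contradict their accuracy gains. They show that the two forms of the loss behave differently, and describe what a network gives up as the unnormalized loss approaches zero.
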